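# Discarding Deep Fades: The Optimal Average Regret of Sequential Channel Sensing, Probing and Accessing with Many Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—For sequential channel sensing, probing and accessing (s-SPA), simulations over randomly drawn channels suggest that the learning policy IE-OSP has regret logarithmic in the number of slots $L$ and sub-linear in the number of channels $N$. We determine how small this averaged (Bayes) regret can be. We assume Rayleigh fading, a fixed normalized step duration $\beta$, and $N$ above a constant. Each channel's idle probability and mean SNR are drawn from a density bounded above and below on $[0,1]\times[\gamma_-,\gamma_+]$. When $1/\beta$ is an integer, the last step of a slot can observe a channel but leaves no time to transmit. We prove that the optimal regret is then**

$$\Theta\big(\min\{L^{3/5},\;N^{3/4}+\sqrt N\,\ln N\,\ln L\}\big).$$

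**Our policy sometimes gives up an idle but deeply faded channel in order to use that step. Policies that never do so, including IE-OSP and Thompson sampling, have regret $\Omega(\min\{L^{2/3},N\})$. When $1/\beta$ is not an integer, this larger bound holds for every policy, and for fixed $N$ the optimal regret grows as $\ln^2L$.**

***Index Terms*—Opportunistic spectrum access, sequential sensing and probing, Bayes regret, lower bounds.**

## I. INTRODUCTION

A secondary user who inspects several channels within a slot can wait for one that is both idle and strong. With known statistics, this is an optimal stopping problem. With unknown statistics, each inspection also serves to learn which channels deserve attention in later slots.

Yang *et al.* [1] proposed IE-OSP for this problem. In each slot it plays the optimal stopping strategy for upper confidence estimates of the statistics. Their theorem concerns the probability of convergence, and they study regret by simulation. They draw idle probabilities from $[0,1]$ and mean SNRs from $[0,15]$ dB, set $\beta=0.1$, and average over the draws. The resulting regret appears logarithmic in time and sub-linear in the number of channels, which they read as evidence of optimality and scalability.

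We ask how far any policy can go on this measure when channels are numerous. Bandit theory suggests that neither property should survive. Every channel must be tried, which costs order $N$, and averaging over near ties turns $\ln L$ into $\ln^2L$.

However, s-SPA has a resource that a bandit lacks. With $\beta=0.1$, a tenth inspection fits in the slot, although it leaves no time to transmit. The user can reach this *spare step* by refusing the ninth channel whenever its rate is below $\tau$. Under Rayleigh fading, this buys an observation with probability of order $\tau$ and loses only order $\tau^2$. Collecting $N$ observations then takes about $N/\tau$ slots. In each of them the user loses $\tau^2$ by discarding, and about $N^{-1/2}$ by not yet knowing the best channels. The choice $\tau=N^{-1/4}$ gives a total of $N^{3/4}$.

For fixed $\beta$, large $N$ and the random channels of Section III, our contributions are as follows.

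1) When there is a spare step, we find the optimal regret up to constant factors, jointly in $N$ and $L$. The matching policy does not need to know $L$.

2) We show that IE-OSP is polynomially worse, however its confidence level is tuned. At $L=N^2$, for example, its regret is $\Omega(N)$ while the optimum is $\Theta(N^{3/4})$.

3) Without a spare step, we show that no policy has regret logarithmic in $L$. Once $L\ge N^{3/2}$, none has regret sub-linear in $N$.

Section II reviews earlier work, and Section III states the model and theorems. Section IV treats known statistics. Section V proves the lower bounds, and Section VI gives the policy and its analysis. Sections VII and VIII discuss the scope and conclude.

## II. RELATED WORK

Sensing orders and stopping rules under known statistics are studied in [2], [3], and learning versions in [1], [4], [5]. More recently, general semi-bandit methods have reached worst-case regret $\tilde O(\sqrt{NL})$ for stopping and probing problems with bounded rewards [6]–[8]. These bounds do not determine the averaged regret. At $N=L^{4/5}$, their rate is $L^{9/10}$, whereas the optimum found here is $L^{3/5}$.

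For ordinary bandits, Lai [9] proved the $\ln^2L$ law for Bayes regret with a fixed number of arms. Many-armed bandits are studied in [10]–[12]. When a random arm is $s$-optimal with probability of order $s^2$, the rate in [11] is $L^{2/3}$ up to logarithms. Theorem 3 below is the s-SPA counterpart of these laws and serves as our baseline. Our first lower bound adapts the argument of [10]–[12] about the first arms tried.

The closest work on extra observations is that of Degenne, Garcelon and Perchet [13]. They show that free observations arriving at a given rate $r$ reduce the cost of a gap $\Delta$ to about $\ln(1/r)/\Delta$. They also run elimination on the free samples alongside UCB on the survivors. We borrow this architecture, and their logarithm is the source of our factor $\ln N$. Observations with a posted price appear in [14].

In our problem the user chooses the observation rate, and fading makes its price quadratic. To our knowledge, the resulting exponents $3/4$ and $3/5$ have not been obtained before. Screening a spectrum by successive elimination appears in [15], and the failure of optimism in other structured problems is shown in [16].

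## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

Channel $i\in[N]$ has an unknown parameter $x_i=(\theta_i,\gamma_i)$ in $\Omega=[0,1]\times[\gamma_-,\gamma_+]$, where $0<\gamma_-<\gamma_+<\infty$. The $x_i$ are drawn once, independently, from a density lying between two positive constants on $\Omega$. This covers uniform draws of the mean SNR on either a linear or a dB scale.

In each slot, channel $i$ is idle with probability $\theta_i$, and its SNR is then exponential with mean $\gamma_i$. Its rate $X_i$ is $\ln(1+\mathrm{SNR})$ when idle and $0$ when busy. Given $x=(x_i)$, rates are independent across channels and slots.

At step $k$ of a slot, the user inspects a channel not yet inspected in that slot and sees its rate $X$. The user may *access* an idle channel, which earns $\alpha_kX$ with $\alpha_k=1-k\beta$ and ends the slot. Otherwise the user *passes*, without recall. Here $0<\beta<1$, and at most $\lfloor1/\beta\rfloor$ steps fit in a slot.

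The first $J=\lceil1/\beta\rceil-1$ steps have $\alpha_k>0$, and we call them *paying*. If $1/\beta$ is an integer, there is also a *spare* step $J+1$, with $\alpha_{J+1}=0$. We may assume that the user continues until accessing or completing step $J$, since observations can be ignored.

### B. Regret and Main Results

Let $V^*(x)$ be the optimal expected reward per slot when $x$ is known. For a given policy, define

$$R_L(x)=LV^*(x)-\mathbb E_x[\text{reward in }L\text{ slots}],\qquad \rho(L)=\mathbb E\,R_L(x).$$

Let $\rho^*(L)$ be the infimum of $\rho(L)$ over all policies, which may know $L$ and the prior.

The positive constants $c,C,N_0$ depend only on $\beta$, $\gamma_\pm$ and the two density bounds. The values of $c$ and $C$ may change between lines, and $\asymp$ denotes equality up to such constants. Throughout, $N\ge N_0$, $L\ge2$ and $\varepsilon=N^{-1/2}$.

**Theorem 1.** *If $1/\beta$ is an integer, then*

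$$\rho^*(L)\asymp\min\{L^{3/5},\;N^{3/4}+\sqrt N\ln N\ln L\}.$$

*For each $N$, one policy attains the upper bound for all $L$.*

Call a policy *non-discarding* if it takes the spare step only after finding the channel at step $J$ busy. An optimal strategy for any parameter vector accesses every idle channel at step $J$. Hence IE-OSP, Thompson sampling and plug-in policies are non-discarding, whichever channel they inspect at the spare step.

**Theorem 2.** *Every non-discarding policy has $\rho(L)\ge c\min\{L^{2/3},N\}$.*

**Theorem 3.** *Suppose $1/\beta$ is not an integer. If $L\le N^{3/2}$, then $\rho^*(L)\asymp L^{2/3}$. If $L\ge N^{3/2}$, then*

$$c\,(N+\sqrt N\ln^2L)\le\rho^*(L)\le C\,(N\ln L+\sqrt N\ln^2L).$$

## IV. SEQUENTIAL ACCESS WITH KNOWN STATISTICS

### A. Value of a Sensing Order

A *list* $\pi$ is a sequence of $J$ distinct channels. Put

$$f_{(\theta,\gamma)}(v)=\mathbb E(X-v)^+=\theta\int_v^\infty e^{-(e^r-1)/\gamma}\,dr .$$

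Backward induction, as in [1], [2], gives $v_{J+1}=0$ and

$$v_k=\mathbb E\max\{\alpha_kX_{\pi_k},v_{k+1}\}=v_{k+1}+\alpha_kf_{x_{\pi_k}}(v_{k+1}/\alpha_k).\tag{1}$$

The value of the list is $V_\pi=v_1$, and $V^*=\max_\pi V_\pi$. An *optimal strategy* follows an optimal list and accesses at step $k$ exactly when $\alpha_kX>v_{k+1}$.

The following facts are immediate from these formulas.

- The $v_k$ are nondecreasing in every parameter. They are bounded, as are their first two derivatives.
- For bounded $v$, both $f/\theta$ and $\partial_\gamma f/\theta$ lie between positive constants.
- For bounded $s$, $\Pr[X\le s]\ge cs$. On $(0,\infty)$, $X$ has a bounded density.
- We have $\partial v_k/\partial v_{k+1}=\Pr[\alpha_kX_{\pi_k}\le v_{k+1}]\in[cv_{k+1},1]$.

Define the *deficiency* of channel $i$ by

$$d_i=\max\{1-\theta_i,\ (\gamma_+-\gamma_i)/(\gamma_+-\gamma_-)\}.$$

Let $\eta$ be the $J$-th smallest deficiency, and let $\lambda$ be the $J$-th largest idle probability. Since $\Pr[d_i\le s]\asymp s^2$ on $[0,1]$, a binomial tail bound gives

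$$\Pr[\eta\ge s]\le Ce^{-cNs^2}.\tag{2}$$

Let $V^\circ$ be the value of a list whose channels all have parameter $(1,\gamma_+)$.

**Lemma 1.**

*(a) $V^\circ-V_\pi\asymp\max_{i\in\pi}d_i$. Hence $V^\circ-V^*\asymp\eta$.*

*(b) If all channels of $\pi$ have $\theta\ge1/2$, then $\partial V_\pi/\partial\theta_i\asymp\partial V_\pi/\partial\gamma_i\asymp1$ for $i\in\pi$.*

*(c) Let $\pi$ be optimal within a pool containing $J$ channels with $\theta\ge\lambda'>0$. Then all channels of $\pi$ have $\theta\ge c\lambda'$. Its strategy reaches step $J$ with probability at least $c\lambda'^J$, even when run under other parameters.*

*Proof:* (a) The upper bound follows from smoothness. For the lower bound, fix $i=\pi_k$ and raise all other channels to $(1,\gamma_+)$. Then $v_k$ is at least $cd_i$ below its ideal value $v_k^\circ$. The preceding map in (1) is nondecreasing, with slope at least $c$ on $[v_k^\circ/2,v_k^\circ]$. So a constant fraction of the deficit passes to $v_{k-1}$, and likewise down to $v_1$.

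(b) All of $v_1,\dots,v_J$ are at least $c$. Apply the chain rule.

(c) Suppose a channel of $\pi$ has $\theta<c\lambda'$, with $c$ small. Then one of the $J$ given channels is unused. Substituting it strictly increases $v_k$, and hence $v_1$, a contradiction. It follows that $v_2,\dots,v_J\ge c\lambda'$. Each of the first $J-1$ steps is therefore passed with probability at least $c\lambda'$. ∎

### B. Charging the Regret

Let $W(\mathcal S)$ be the optimal remaining reward after passing a set $\mathcal S$ of $k-1$ channels, with $W=0$ when $|\mathcal S|=J$. At a paying step $k$ we make two nonnegative charges.

- Choosing channel $i$ is charged $W(\mathcal S)-\mathbb E\max\{\alpha_kX_i,W(\mathcal S\cup\{i\})\}$.
- The access decision is charged $\max\{\alpha_kX_i,W(\mathcal S\cup\{i\})\}$ minus the option taken.

Let $\Lambda_T$ be the total charge in $T$ slots. The charges telescope in expectation, so $R_T(x)=\mathbb E_x\Lambda_T$. In particular, $R_T$ is nondecreasing in $T$.

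Write $F_i=\max_{\pi\ni i}V_\pi$ and $G_i=\max_{\pi\not\ni i}V_\pi$.

**Lemma 2.** *A slot with a paying inspection of $i$ is charged at least $V^*-F_i\ge c_1d_i-C_1\eta$, for fixed positive constants $c_1,C_1$. A slot with $J$ paying inspections, none of them of $i$, is charged at least $V^*-G_i$.*

*Proof:* Extend the channels inspected at paying steps optimally to a list $\pi$. The maps in (1) are 1-Lipschitz. By backward induction, the charges for choosing channels therefore sum to at least $V^*-V_\pi$. Now use Lemma 1(a). ∎

## V. LOWER BOUNDS

### A. The Price of Spare Steps

Let $S_T$ be the number of spare steps taken in $T$ slots.

**Lemma 3.** *We have $\mathbb E_xS_T\le C\big(T\eta+R_T(x)+\sqrt{TR_T(x)}\big)$. For non-discarding policies, the square root can be omitted.*

*Proof:* The channel $i$ at step $J$ is busy with probability at most $d_i$. By Lemma 2, $d_i$ is at most $C\eta$ plus $C$ times the slot's charge. This gives the first two terms.

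Every other spare step follows the refusal of an idle channel at step $J$. For any $\tau>0$, the rate at step $J$ lies in $(0,\tau]$ with probability at most $C\tau$. Refusing a larger rate is charged at least $\alpha_J\tau$. So the expected number of these steps is at most $C(T\tau+R_T/\tau)$. Optimize over $\tau$. ∎

### B. The Cost of Finding Good Channels

**Proposition 1.** *Every policy has $\rho(L)\ge c\min\{L^{3/5},N^{3/4}\}$. Every non-discarding policy has $\rho(L)\ge c\min\{L^{2/3},N\}$.*

*Proof:* With probability at least $c$, the first channel inspected has $d\ge1/2$ while $\eta$ is small. So $\rho(1)\ge c$, and we may assume that $L$ is large.

Take $A$ large, $a$ small, and then $s_0$ small. Fix $s\in[A\varepsilon,s_0]$, $Q=\lfloor a/s^2\rfloor$ and $T\le L$. Order the channels by first inspection, appending those not inspected by slot $T$. The parameters of uninspected channels are independent of the history, so the parameters in this order are i.i.d. from the prior. With probability at least $1/2$, all of the following hold:

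- $C_1\eta\le c_1s/2$, by (2);
- the first $Q$ channels all have $d>s$;
- at least $cQ$ of them have $d\ge1/2$.

On this event there are two cases. If fewer than $Q$ channels are inspected, Lemma 2 gives $\Lambda_T\ge csT$. Otherwise each of the $cQ$ poor channels is inspected, either at a spare step or in a slot charged at least $c$. A slot has at most $J$ paying steps, so $\Lambda_T+S_T\ge cQ$.

In both cases, $\Lambda_T/(sT)+s^2(\Lambda_T+S_T)\ge c$. Take expectations, and use Lemma 3, Jensen's inequality and $\mathbb E\eta\le Cs$. With $\rho=\rho(T)$, we obtain

$$\frac{\rho}{sT}+s^2\rho+s^3T+s^2\sqrt{T\rho}\ \ge\ c,\tag{3}$$

where $c$ does not deteriorate as $s_0$ decreases.

For a general policy, choose $s=\max\{A\varepsilon,L^{-2/5}\}$ and $T=\lfloor s^{-5/2}\rfloor$. Then $s^3T\le\sqrt{s_0}$ is negligible, and (3) forces $\rho\ge cs^{-3/2}$.

For a non-discarding policy, the last term on the left of (3) is absent. Choose $s=\max\{A\varepsilon,L^{-1/3}\}$ and $T=\lfloor a's^{-3}\rfloor$, with $a'$ small. Then (3) forces $\rho\ge cs^{-2}$. ∎

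This proves Theorem 2.

### C. The Cost of Near Ties

We use two standard facts [17, Thm. 14.2 and Lemma 15.1]. First, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any event $E$. Second, suppose two instances differ in only one channel. Then the divergence between their histories equals the divergence of one observation times the expected number of observations of that channel under the first instance.

**Lemma 4.** *Let $x,x'$ differ only in channel $i$, with divergence $\kappa$ per observation. Suppose that under $x'$ we have $\lambda\ge1/2$ and $V^*-G_i\ge b$, where $0<b\le1$. Let $U$ count the paying inspections of $i$ in $T$ slots. Then*

$$1+\mathbb E_xU+R_T(x')/b\ \ge\ cT\exp\big(-\kappa\,\mathbb E_x[U+S_T]\big).$$

*Proof:* Under $x'$, $W(\mathcal S)\ge c_2>0$ whenever $|\mathcal S|<J$. Generate the rate at each step as a quantile of an independent uniform variable. Call a slot *faded* if its first $J-1$ uniforms are below a constant small enough to force rates below $c_2/2$. Slots are faded independently, with a constant probability $p_0>0$.

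Under $x'$, consider a faded slot without a paying inspection of $i$. If it accesses before step $J$, it is charged at least $c_2/2$. Otherwise it is charged at least $b$, by Lemma 2. So there are at most $U+C\Lambda_T/b$ faded slots.

Let $E=\{U\ge p_0T/2\}$. The inequalities of Markov and Chebyshev give

$$P_x(E)\le C\,\mathbb E_xU/T,\qquad P_{x'}(E^c)\le C/T+CR_T(x')/(bT).$$

Apply the two standard facts. ∎

**Proposition 2.** *Let $L\ge N^2$. Every policy has $\rho(L)\ge c\sqrt N\ln N\ln L$. If there is no spare step, then $\rho(L)\ge c\sqrt N\ln^2L$.*

*Proof:* Take $A$ large and $a$ small. Let $E_i$ be the event that, among the channels other than $i$, exactly $J$ have $d\in[\varepsilon,2\varepsilon]$ and the rest have $d>A\varepsilon$. Then $\Pr[E_i]\ge c$. On $E_i$ we have $V^\circ-G_i\asymp\varepsilon$, with constants independent of $A$.

Fix the other channels in $E_i$, and fix $\theta_i\ge1-a\varepsilon$. Let $\gamma_i$ range over the interval on which $d_i\le A\varepsilon$. By Lemma 1(a), the lists attaining $F_i$ or $G_i$ have all idle probabilities at least $1/2$. By Lemma 1(b), $F_i$ therefore increases in $\gamma_i$ with slope $\asymp1$.

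At the lower end of the interval, $F_i\le V^\circ-cA\varepsilon\le G_i-\varepsilon$. At the upper end, substituting $i$ into a list attaining $G_i$ gains at least $c\varepsilon-Ca\varepsilon$, so $F_i\ge G_i+c\varepsilon$. Thus $F_i=G_i$ at a point $\bar\gamma$ whose distance from both ends is at least $c\varepsilon$.

For $L^{-1/3}\le\Delta\le c\varepsilon$, let $x^\pm$ have $\gamma_i=\bar\gamma\pm\Delta$. Put $H=N^{1/4}$ if there is a spare step, and $H=L^{1/4}$ otherwise. Let $T=\lceil H/\Delta^2\rceil\le L$ and $R=R_T(x^-)+R_T(x^+)$.

Lemma 2 gives $\mathbb E_{x^-}U\le CR/\Delta$. If there is a spare step, then $H\varepsilon\le1$, and Lemma 3 gives

$$\Delta^2\,\mathbb E_{x^-}S_T\le C\big(H\varepsilon+\Delta R+\sqrt{H\Delta\cdot\Delta R}\big)\le C(1+\Delta R).$$

Otherwise $S_T=0$. Apply Lemma 4 to $x^-,x^+$ with $b=c\Delta$ and $\kappa\le C\Delta^2$, and multiply by $\Delta^2$:

$$1+C\Delta R\ \ge\ cHe^{-C\Delta R}.$$

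Since $H$ is large, $R\ge c(\ln H)/\Delta$.

Now integrate over $\Delta$, $\theta_i$ and the other channels. Because $\varepsilon\ge L^{-1/4}$, the integral of $1/\Delta$ is at least $c\ln L$. Hence

$$\mathbb E\big[R_L(x)\,\mathbf 1\{E_i,\ d_i\le A\varepsilon\}\big]\ge c\,\varepsilon\ln H\ln L .$$

At most $J+1$ of these $N$ events can occur together. Summing over $i$ completes the proof. ∎

Propositions 1 and 2 give the lower bounds of Theorems 1 and 3. The restriction $L\ge N^2$ loses nothing, since $\sqrt N\ln^2L\le CN^{3/4}$ for smaller $L$.

## VI. AN ORDER-OPTIMAL POLICY

### A. Algorithm Description

The policy combines a version of IE-OSP with a screening routine that is fed through the spare step.

*1) Interval estimates:* Write $\omega=\sqrt{1-\theta}$ and $p=\theta e^{-1/\gamma}$. Thus $p$ is the probability of being idle with SNR above 1. Given $n$ samples of a channel, let $\hat\omega^2$ be the busy frequency, let $\hat\theta=1-\hat\omega^2$, and let $\hat p$ be the frequency estimating $p$. Both frequencies are set to 0 when $n=0$.

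For a width $w$, define $y=(\theta^u,\gamma^u)$ by

$$\theta^u=1-\big((\hat\omega-w)^+\big)^2,\qquad\gamma^u=\max\{\gamma\in[\gamma_-,\gamma_+]:\hat\theta e^{-1/\gamma}\le\hat p+3w\},$$

with $\gamma^u=\gamma_-$ if the set is empty. Put

$$\mathrm{err}=\max\{|\hat\omega-\omega|,|\hat p-p|\},\qquad\mathrm{dist}(x_i,y)=\big|\omega-\sqrt{1-\theta^u}\big|+\theta|\gamma-\gamma^u|.$$

We have $|\hat\theta-\theta|\le2\,\mathrm{err}$. Considering $\gamma^u>\gamma$ and $\gamma^u<\gamma$ separately gives $\theta|e^{-1/\gamma^u}-e^{-1/\gamma}|\le3(\mathrm{err}+w)$. Therefore

$$\mathrm{dist}(x_i,y)\le C\min\{1,\mathrm{err}+w\},\qquad y\ge x_i\ \text{ if }\ \mathrm{err}\le w.\tag{4}$$

*2) The routine IE$(P,T,\nu)$:* This routine runs for $T$ slots on a pool $P$. It starts with $\nu-1$ independent samples of each channel in $P$, where $1\le\nu\le T$. It uses

$$\ell=\ln(e|P|T/\nu),\qquad w=4\sqrt{\ell/(n+1)}.$$

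In each slot it plays an optimal strategy, within $P$, for the current estimates $y$. A fair coin is tossed for each slot, and the routine records that slot's observations only on heads.

*3) Requests:* At the start of a slot, one channel $i$ may be requested. On tails, the request is served if $i$ is inspected at a paying step. Failing that, it is served at the spare step if step $J$ is passed.

Whether a request is served does not depend on the state of $i$. So the delivered samples are fresh draws from that channel. They do not affect the running copy of IE. If requests cycle through $[N]$, then given $x$, the number of samples delivered is independent of their values.

*4) The routine SCREEN$(M,b)$:* Here $J\le M\le N$, and $b\ge1$ is an integer. Let $s=M^{-0.48}$, and let $A$ be a large constant. Each channel $i\le M$ goes through levels $r=0,\dots,\lfloor0.9\log_2M\rfloor$. At level $r$, request $b2^r$ new samples, and drop the channel unless they satisfy

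$$\hat\omega^2\le A\big(s+(r+1)2^{-r}\big),\qquad\hat p\ge e^{-1/\gamma_+}-A(r+1)2^{-r/2}.\tag{5}$$

Return the survivors. If this needs more than $C_2bM$ samples, for a large constant $C_2$, stop and return the default pool $[J]$. Also return $[J]$ if the number of survivors lies outside $[J,J+M^{0.1}]$.

*5) The schedule:* Let $A'$, $B$ and then $T_0$ be large constants.

**Phase 1** uses blocks of lengths $T_0,2T_0,4T_0,\dots$, ending with the first length that is at least $N^B$. For a block of length $T$, set

$$M=\min\{N,\lfloor T^{4/5}\rfloor\},\quad\sigma=T/M^{5/4},\quad b=1+\lceil4\ln\sigma\rceil,\quad\tau=A'bM/T.$$

Here $\sigma\ge1$, and $\tau\le1$ when $T_0$ and $N_0$ are large. The block runs IE$(P,T,1)$ with two changes. Every $\theta^u$ is raised to at least $1/2$, and **rates below $\tau$ are discarded at step $J$**.

Requests come from SCREEN$(M,b)$, whose output is the next block's pool. The default pool is used in the first block and after an unfinished screening. In the last block of Phase 1, we instead set $\tau=0$ and let requests cycle through $[N]$.

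**Phase 2** makes each block $N$ times as long as its predecessor. A block of length $T$ runs IE$([N],T,\nu)$ unchanged, with cyclic requests. Its initial samples come from the $\nu-1$ complete cycles of the preceding block.

### B. Regret Analysis

Call a strategy *$h$-accurate* for $x$ if it is optimal for some $y$ within some pool $P$, where $P$ contains an optimal list of $x$ and $\mathrm{dist}(x_i,y_i)\le h$ on $P$. Let $\psi(x,h)$ be the supremum of the one-slot regret of such strategies. Let $m(x,h)\ge1$ be the number of channels that occur in them.

**Lemma 5.** *Suppose $P$ contains an optimal list, and put $h_j=2^j/\sqrt T$ for $j\ge0$. Given $x$, the regret of IE$(P,T,\nu)$ is at most*

$$C\lambda^{-J}\ell\sum_{j\le C\ell,\ h_j\le C}\min\{m(x,h_j),|P|\}\frac{\psi(x,h_j)}{h_j^2}\ +\ C\sum_{j\ge0}2^{-j}\frac{\psi(x,h_j)}{h_j^2}.\tag{6}$$

*Proof:* Let $Z$ be the maximum of $\sqrt{n+1}\,\mathrm{err}$ over channels in $P$ and sample sizes $\nu-1\le n<\nu+T$. The Bernoulli divergence $\mathrm{kl}(q',q)$ is at least $(\sqrt{q'}-\sqrt q)^2$ and at least $2(q'-q)^2$. So the maximal form of Chernoff's bound gives, for one channel,

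$$\Pr[\exists n\ge n_1:\mathrm{err}>t]\le4e^{-n_1t^2}.$$

A union bound over channels and dyadic ranges of $n$ yields

$$\Pr[Z>\zeta]\le Ce^{\ell-\zeta^2/2}\le Ce^{-3\ell-\zeta^2/4}\qquad(\zeta\ge4\sqrt\ell).\tag{7}$$

Call a slot *valid* if $\mathrm{err}\le w$ for every channel of $P$ at its start. In a valid slot, $y\ge x$ on $P$. Resetting $y$ to $x$ outside the played list $\pi$ keeps the played strategy optimal. By (4), that strategy is $h$-accurate with $h=C\min\{1,\max_{i\in\pi}w_i\}>h_0$.

Assign the slot to the index $j$ with $h_j/2<h\le h_j$. Then $h_j\le C$, and $j\le C\ell$ because $w\le4\sqrt{\ell/\nu}$. Some channel of $\pi$ has fewer than $C\ell/h_j^2$ samples.

By Lemma 1(c) applied to $x$, the pool has $J$ channels with $\theta^u\ge\theta\ge c\lambda$. By Lemma 1(c) applied to $y$, the under-sampled channel gains a sample with probability at least $c\lambda^J$. There are at most $\min\{m(x,h_j),|P|\}$ candidates for that channel. This bounds the expected number of slots assigned to $j$, and gives the first sum.

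Invalid slots require $Z>4\sqrt\ell$. Suppose $\zeta<Z\le2\zeta$, where $\zeta=2^k\cdot4\sqrt\ell$. Then every strategy played is $h_j$-accurate for an index with $h_j\asymp\zeta/\sqrt\nu$, and we may take distinct indices for distinct $k$. This case contributes at most

$$T\psi(x,h_j)\Pr[Z>\zeta]=4^j\Pr[Z>\zeta]\,\psi(x,h_j)/h_j^2.$$

Since $8^j\le C\zeta^3e^{3\ell/2}$, inequality (7) gives $4^j\Pr[Z>\zeta]\le C2^{-j}$. ∎

The next lemma controls all near ties, including those between different orders of the same channels. Define

$$\Phi(x,h)=\frac{m(x,h)\psi(x,h)}{h^2},\qquad z=2+\eta\sqrt N+\frac1\lambda,\qquad Y=1+N^{-2J-2}\sum_i\frac1{\omega_i}.$$

**Lemma 6.** *We have $\psi(x,h)\le Ch$ and $\mathbb E[z^{J+1}Y]\le C$. Moreover,*

$$\mathbb E[z^{J+1}Y\Phi(x,h)]\le C\sqrt N\quad(h\le\varepsilon),\qquad\mathbb E[z^J\Phi(x,h)]\le CNh\quad(h\ge\varepsilon).$$

*Proof: Step 1: pointwise bounds.* Consider an $h$-accurate strategy with list $\pi$. Let $\pi^*$ be an optimal list of $x$ in its pool, and put $g=V_{\pi^*}-V_\pi$. Then $g(x)\ge0\ge g(y)$.

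We have $|f_{x_i}-f_{y_i}|\le Ch$, so every quantity in (1) changes by at most $Ch$ between $x$ and $y$. A wrong access decision thus has probability at most $Ch$ and costs at most $Ch$. The regret is therefore at most $g(x)+Ch^2$, and $g(x)\le Ch$. As one-slot regret is bounded, $\psi\le Ch$. By Lemma 1(a), all channels in $\pi\cup\pi^*$ have $d\le C(\eta+h)$.

If $h$ exceeds a small constant times $\lambda$, then $g(x)\le Czh^2$. Otherwise Lemma 1(c), applied to $x$ and then to $y$, shows that $\theta\ge c\lambda$ on $\pi\cup\pi^*$. On those channels, $y$ is then within $Czh$ of $x$ in the coordinates $(\omega,\gamma)$. Apply Taylor's theorem in these coordinates. In all cases, either $g(x)\le Cz^2h^2$, or

$$g(x)\le Czh\,|\partial_\xi g(x)|\quad\text{for some coordinate }\xi.\tag{8}$$

*Step 2: a one-dimensional inequality.* For a function $g$ on a bounded interval with $|g'|,|g''|\le C$, we claim that

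$$\int|g|\,\mathbf 1\{|g|\le s|g'|\}\le Cs^2.\tag{9}$$

Points within $2s$ of an endpoint contribute at most $Cs^2$. Elsewhere put

$$D(t)=|g(t+2s)|+|g(t-2s)|-2|g(t)|.$$

Taylor's theorem gives $D\ge-Cs^2$, and also $D\ge4s|g'|-2|g|-Cs^2$. So $D+Cs^2$ dominates the integrand. The integral of $D$ telescopes into integrals of $|g(t+2s)|-|g(t)|$ over two intervals of length $2s$. Each has absolute value at most $Cs^2$, which proves (9).

*Step 3: averaging.* For a set $I$ of at most $2J+2$ channels, let $z_{-I}\ge z$ be obtained by computing $\eta$ and $\lambda$ without $I$. It is independent of the channels in $I$.

If the resulting $\lambda$ is below $s$, then among any fixed $6J+4$ remaining channels, at least $5J+5$ have $\theta<s$. Together with (2), this gives

$$\Pr[z_{-I}\ge k]\le Ck^{-5J-5}.\tag{10}$$

In the coordinates $(\omega,\gamma)$, the prior density is at most $C\omega$. With (10), this proves $\mathbb E[z^{J+1}Y]\le C$.

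Now split according to $k\le z<2k$, for dyadic $k$. If $h\ge\varepsilon$, then $m\le\#\{i:d_i\le Ckh\}$. Hence

$$\mathbb E[z^J\Phi]\le C\sum_kk^J\cdot N(kh)^2h^{-1}\cdot k^{-5J-5}\le CNh.$$

If $h\le\varepsilon$, Step 1 bounds $m\psi$ by

$$\sum_i\mathbf 1\{d_i\le Ck\varepsilon\}\Big[Ck^2h^2+\sum_{\pi,\pi',\xi}\mathbf 1\{d\le Ck\varepsilon\text{ on }\pi\cup\pi'\}\,|g|\,\mathbf 1\{|g|\le Ckh|\partial_\xi g|\}\Big],$$

where $g=V_{\pi'}-V_\pi$ and $\xi$ ranges over the coordinates of $\pi\cup\pi'$. The terms $Ck^2h^2$ have total expectation at most $Ck^4h^2$.

Every other term involves a set $I$ of $q\le2J+1$ channels, and there are at most $CN^q$ terms of that size. Integrate over $\xi$ by (9). The other coordinate of the same channel contributes a factor $Ck\varepsilon$. Each remaining channel contributes $C(k\varepsilon)^2$. These terms therefore total at most

$$CN^q(k\varepsilon)^{2q-1}(kh)^2\le Ck^{4J+3}h^2\sqrt N.$$

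In each term, bound the indicator of $z\ge k$ by the independent indicator of $z_{-I}\ge k$. Multiplying by $(2k)^{J+1}$ and summing with (10) gives $\mathbb E[z^{J+1}\Phi]\le C\sqrt N$.

Finally, consider the weight $Y-1$. For its summand $1/\omega_l$, add $l$ to $I$. The weighted density is still bounded. Dropping the restrictions on $d$, each of at most $CN^{2J+2}$ terms contributes at most $CN^{-2J-2}(kh)^2$. By (10), this adds only a constant. ∎

By Lemma 6, the second sum in (6) always has expectation at most $C\sqrt N$. Also, applying Lemma 5 and $\psi\le Ch$ to the instance formed by $P$ alone gives the following.

**Corollary 1.** *If all channels of $P$ have $\theta\ge1/2$, the regret of IE$(P,T,1)$ against the best list in $P$ is at most $C\ell|P|\sqrt T$.*

For such pools, raising $\theta^u$ to $1/2$ preserves (4). So Lemma 5 and Corollary 1 remain valid with that change.

**Lemma 7.** *Let $\chi(M)=C\exp(-cM^{0.04})$. The pool $P$ returned by SCREEN$(M,b)$ has the following properties.*

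*(a) Except with probability $\chi(M)$, all its channels have $\theta\ge1/2$.*

*(b) Except with probability $Je^{-b}+\chi(M)$, it contains an optimal list of $[M]$.*

*(c) Its $J$-th smallest deficiency $\eta_P$ satisfies $\mathbb E\eta_P^2\le C/M$.*

*Proof:* First ignore the limits on samples and survivors. Note that $s\le2^{-r/2}$ at every level. For large $A$, Chernoff's bound shows that a channel with $d\le s$ fails level $r$ with probability at most $2e^{-3b(r+1)}$. It therefore survives with probability at least $1-e^{-b}$.

Next suppose $1-\theta$ or $e^{-1/\gamma_+}-p$ exceeds twice its allowance in (5). Then the channel passes level $r$ with probability at most $4^{-r}$. A channel drawn from the prior thus passes level $r$ with probability at most

$$C(r+1)^2\big(s2^{-r/2}+2^{-3r/2}\big).$$

Multiply by $b2^{r+1}$ and sum over levels. Since $s2^{r/2}\le M^{-0.03}$, each channel uses at most $Cb$ samples in expectation. The expected number of survivors is at most $CM^{0.07}\ln^2(eM)$.

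Channels are processed independently, and each uses at most $2bM^{0.9}$ samples. By Chernoff's bound, the sample limit and the upper limit on survivors hold except with probability $\chi(M)$.

For $t\le s$, the number of survivors with $d\le t$ dominates a $\mathrm{Bin}(M,ct^2)$ variable. It is below $J$ with probability at most $Ce^{-cMt^2}$. At $t=s$ this verifies the lower limit on survivors, and integrating over $t$ gives (c).

A channel with $\theta<1/2$ passes the last level with probability at most $C\exp(-cM^{0.9})$, which gives (a). By Lemma 1(a) and (2), an optimal list of $[M]$ has all deficiencies at most $s$, except with probability $\chi(M)$. This gives (b). ∎

### C. Proofs of the Upper Bounds

We now combine Lemmas 5–7 to prove Theorem 1. A block cut short by the horizon is bounded by the full block.

*1) Phase 1:* Discarding does not change the observations at paying steps. In a block of length $T$ it costs at most

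$$CT\tau^2\le CM^{3/4}b^2/\sigma.\tag{11}$$

Because $\theta^u\ge1/2$, each slot serves a pending request with conditional probability at least $c\tau$, whatever the pool. For large $A'$, screening therefore finishes except with probability $e^{-cM}$.

Consider the following block, of length $2T$, which uses the screened pool. Since $T\le CM^B$, the terms involving $e^{-cM}$ or $\chi(M)$ sum to at most $C$ over the whole phase. We omit them below.

If $M<N$, then $T\asymp M^{5/4}$. By Lemma 1(a), Lemma 7(c) and Corollary 1, the block's regret apart from discarding is at most

$$CT/\sqrt M+CM^{0.1}\sqrt T\ln T\le CM^{3/4}.\tag{12}$$

If $M=N$, then $\ell\le C\ln N$. First take the event that the pool contains no optimal list. By Lemma 7, Cauchy–Schwarz and Corollary 1, it contributes at most

$$CTe^{-b/2}/\sqrt N+Ce^{-b}N^{0.1}\sqrt T\ln N\le CN^{3/4}/\sigma.\tag{13}$$

On the complementary event, use (6) and Lemma 6. The scales $h_j\le\varepsilon$ contribute at most $C\sqrt N\ln^2N$. At larger scales, the bounds $\psi\le Ch$ and $|P|\le CN^{0.1}$ give at most $CN^{0.6}\ln N$. There are $O(\ln N)$ such blocks, so these contributions total $O(N^{3/4})$.

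While $M<N$, the ratio $\sigma$ is bounded and $M$ grows geometrically. Afterwards $\sigma$ doubles from block to block. Summing (11)–(13) shows that Phase 1 costs at most $C\min\{L^{3/5},N^{3/4}\}$ by time $L$.

*2) Initial samples in Phase 2:* Consider a block whose predecessor has length $T\ge N^B$. We claim that its parameter $\ell$ satisfies

$$\mathbb E[e^{c_3\ell}\mid x]\le CNzY,\tag{14}$$

where $c_3>0$ does not depend on $B$.

Put $q=\lambda^J\min_i(1-\theta_i)$. We always have $e^\ell\le eN^2T\le eT^2$. So if $q\le T^{-1/8}$, then $e^\ell\le eq^{-16}$.

Suppose instead that $q>T^{-1/8}$, so that $\lambda>T^{-1/8}$. We show that, except with probability $C/T$, every strategy of the preceding block reaches step $J$ with probability at least $c\lambda^J$. This is automatic for a Phase 1 block. For a Phase 2 block, Lemma 1(c) shows that it suffices to have $\theta_i^u\ge\theta_i-\lambda/2$ throughout. Write $\nu',\ell',Z'$ for that block's quantities.

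- If $\nu'\le\sqrt T$, then $\ell'\ge\frac12\ln T$. By (7), all slots are valid except with probability $C/T$.
- If $\nu'>\sqrt T$, then $\theta_i^u\ge\hat\theta_i\ge\theta_i-2Z'T^{-1/4}$. A failure requires $Z'>\max\{4\sqrt{\ell'},T^{1/8}/4\}$. By (7), this has probability at most $C/T$.

Each such strategy serves a request with probability at least $cq$, because the channel at step $J$ may be busy. By Chernoff's bound, $\nu\ge cqT/N$ except with probability $C/T$. In that case $e^\ell\le CN^3/q$.

In all cases, then, $\mathbb E[e^{\ell/2}\mid x]\le CN^2q^{-8}$. Since $1/q\le z^J(N^{2J+2}Y)^2$, Jensen's inequality gives (14).

*3) Regret in Phase 2:* From (14) we obtain, with $c_4>0$ independent of $B$,

$$\mathbb E\big[\ell\,\mathbf 1\{j\le C\ell\}\mid x\big]\le CzY\min\{\ln N,\ Ne^{-c_4j}\}.$$

The initial samples are independent of $\nu$ given $x$, so (6) applies conditionally on $\nu$. By Lemma 6, the scales $h_j\le\varepsilon$ in its first sum contribute at most

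$$C\sqrt N\sum_{j\ge0}\min\{\ln N,\ Ne^{-c_4j}\}\le C\sqrt N\ln^2N.$$

For $h_j>\varepsilon$, we have $2^j>N^{B/2}$ and $\Phi\le CN^{3/2}$. These scales contribute at most $CN^{5/2-c_4B/2}$, which is at most $C$ once $B\ge5/c_4$. The second sum in (6) adds $C\sqrt N$.

Each block of Phase 2 thus costs at most $C\sqrt N\ln^2N$. At most $\ln L/\ln N$ of them start by time $L$, so they cost at most $C\sqrt N\ln N\ln L$ in total. They start only when $L\ge N^B$, and then this quantity is also at most $CL^{3/5}$. Together with Section V, this proves Theorem 1. ∎

*4) Upper bounds of Theorem 3:* If $L\ge N^{3/2}$, run IE$([N],L,1)$, for which $\ell\le C\ln L$. By (6) and Lemma 6, the scales below $\varepsilon$ cost at most $C\sqrt N\ln^2L$. The remaining terms cost at most $CN\ln L$.

If $L\le N^{3/2}$, take $M=\max\{J,\lceil L^{2/3}\rceil\}$. Serve the requests of SCREEN$(M,1)$ at step 1, one per slot, at total cost at most $CM$. Then run IE$(P,L,1)$ on the resulting pool. Lemma 7 and Corollary 1 bound the regret by

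$$C\big(M+L/\sqrt M+M^{0.1}\sqrt L\ln L+L\chi(M)\big)\le CL^{2/3}.$$

This proves Theorem 3. ∎

The last policy never uses a spare step, so Theorem 2 is tight when $L\le N^{3/2}$.

## VII. DISCUSSION

*1) Range of validity:* The theorems are scaling laws for fixed $\beta$ and $N\ge N_0$. We have not optimized the constants, and they may be large. The experiments in [1] use at most seven channels, all of which fit in one slot. Our results neither predict nor contradict those curves. They show what becomes of the two reported trends as the network grows.

*2) The integrality condition:* The proofs use only that $\alpha_1,\dots,\alpha_J$ are positive, and whether one further inspection is possible. Suppose, for example, that a transmission must last at least one step duration. Then the last step is spare for every $\beta\le1/2$, and the conclusion of Theorem 1 holds without any integrality condition.

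## VIII. CONCLUSION

For fixed $\beta$ and many randomly drawn Rayleigh channels, we determined the optimal average regret of s-SPA with a spare step, up to constant factors. It is logarithmic in time and sub-linear in the number of channels. For horizons polynomial in $N$ and at least $N^{3/2}$, the optimum is $\Theta(N^{3/4})$, while IE-OSP incurs $\Omega(N)$. The gap is closed by trading deeply faded transmissions for observations. The sharp dependence on $\beta$, and the exponents under other fading laws, remain open.
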